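\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\bs}{\hfill$\blacksquare$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{How Cross-Group Differences Simplify the Theory of\\ Hypergraph Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsf{HAMP} model of Ma, Yi, Li\`o, Jin and Wang moves the node features of a hypergraph under attraction, repulsion and an Allen--Cahn force. Its main theoretical claims are that two opposing groups of nodes remain separated in $L_2$ and that the Dirichlet energy has a positive lower bound. We give a short, self-contained proof based on one change of variables. The differences between features in opposite groups solve a linear system with nonnegative off-diagonal coefficients, and the separation ratio is their squared coefficient of variation. One inner product then gives the separation estimate, and one scalar function gives the energy bound for both the first-order and the second-order model. The printed statements need corrections, as we show by examples. In particular, for constant weights the energy bound holds when the top eigenvalue of the interaction matrix exceeds twice the Allen--Cahn coefficient, and fails when it is smaller.
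\end{abstract}

\section{Introduction}

Hypergraph neural networks~\cite{feng} update each node by mixing it with the nodes that share a hyperedge with it. Repeated mixing tends to erase the differences between nodes. This effect is called over-smoothing~\cite{oono} and is measured by the decay of the Dirichlet energy.

Ma et al.~\cite{hamp} counter it with Hypergraph Atomic Message Passing (\textsf{HAMP}), a particle system in which nodes of one class attract, nodes of different classes repel, and a double-well potential confines the motion. Their theory consists of an $L_2$ separation estimate \cite[Proposition~5.2]{hamp} and a lower bound on the energy \cite[Proposition~5.4]{hamp}. The argument follows Jin and Shu~\cite{jinshu}. It estimates the second moment, the distance between the group means and the group variances in three lemmas, and then invokes a comparison lemma from~\cite{jinshu}.

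We work instead with the array $w_{ij}=x_i-x_j$, where $i$ and $j$ lie in opposite groups. In this variable the cubic force becomes a bounded multiplier, and attraction and repulsion both give nonnegative couplings. The complete proofs take about two pages and use no result from \cite{hamp} or~\cite{jinshu}.

Two steps in~\cite{hamp} need repair. The equation for the group means in its Lemma~B.3 omits the Allen--Cahn force. Also, the energy bound is inferred from a scale-invariant ratio, which cannot prevent all features from converging to one point. Both steps affect the statements. The separation constants must depend on the size of the initial data, and the energy bound is false without a further hypothesis. Our contributions are the following.
\begin{itemize}
\item We prove the separation estimate in one channel, the setting of the proof in~\cite{hamp}, from the sign and symmetry conditions alone and for groups of any size.
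\item Under an explicit form of the spectral condition used in the appendix of~\cite{hamp}, we prove it in any number of channels, with explicit constants $\lambda_-<1<\lambda_+$.
\item We prove the energy bound for both versions of \textsf{HAMP}. For constant weights, our added hypothesis is necessary as well as sufficient, apart from one borderline value.
\item We show by examples that none of the corrections can be omitted.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Hypergraphs.}
Let $\mathcal G$ be a hypergraph with $N$ nodes, hyperedge set $\mathcal E$ and features $x_k\in\mathbb R^d$. The $d$ coordinates are called channels. The Dirichlet energy is
\[
\E(x)=\sum_{e\in\mathcal E}\sum_{k,l\in e}\|x_k-x_l\|^2 .
\]
If $\mathcal G$ is connected, any two nodes are joined by a path of fewer than $N$ steps, each inside a hyperedge. The Cauchy--Schwarz inequality then gives
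\begin{equation}\label{eq:path}
\E(x)\ge \|x_k-x_l\|^2/N\qquad\text{for all }k,l.
\end{equation}

\paragraph{Particle Dynamics.}
Let $f_\beta$ be the interaction coefficient of~\cite{hamp}. Along a solution, put $a_{kl}(t)=\sum_{e\ni k,l}f_\beta(x_k(t),x_l(t),e)$ for $k\ne l$, and $a_{kk}=0$. The first-order model \textsf{HAMP-I} is
\begin{equation}\label{eq:hamp}
\dot x_k=\sum_l a_{kl}(x_l-x_k)+\delta\,(x_k-x_k^3),
\end{equation}
with the cube taken in each channel. We write the sum as $-(Lx)_k$, so $L$ is the signed Laplacian. In the second-order model \textsf{HAMP-II}, the velocities $v_k=\dot x_k$ solve \eqref{eq:hamp} with these same weights. We regard the weights as given continuous functions of $t\ge0$. Each channel of either model is then a scalar solution of~\eqref{eq:hamp}, and so is its negative. We take $\delta>0$, and treat $\delta=0$ in Remark~\ref{rem:zero}.

\paragraph{Opposing Groups.}
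The nodes form two groups $\I_1,\I_2$ of sizes $N_1,N_2\ge2$. The indices $i,i'$ always range over $\I_1$, and $j,j'$ over $\I_2$. As in~\cite{hamp}, we assume throughout that
\begin{equation}\label{eq:signs}
a_{kl}=a_{lk},\qquad a_{ii'}\ge0,\qquad a_{jj'}\ge0,\qquad b_{ij}:=-a_{ij}\ge0 .
\end{equation}
The \emph{repulsive degrees} are $r_i=\sum_jb_{ij}$ and $r_j=\sum_ib_{ij}$. We fix constants such that, for all $t\ge 0$:
\begin{itemize}
\item every repulsive degree is at most $r$, where $r>0$;
\item the two group means of the repulsive degrees sum to at least $\rho$, and their two group variances sum to at most $s^2$, where $s>0$;
\item the weighted graphs $(a_{ii'})$ and $(a_{jj'})$ have Fiedler number (second smallest Laplacian eigenvalue) at least $F$.
\end{itemize}
The choice $F=\rho=0$, $s=r$ is always allowed. So the only assumption here is that the repulsion is bounded, which is automatic for constant weights. Finally, let $R\ge\sqrt{1+2r/\delta}$ bound the absolute values of all initial entries, and set
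\[
\theta=\frac{N}{\min(N_1,N_2)},\qquad \gamma=F+\rho-\theta r,\qquad K=\theta s+\tfrac32\delta R^2 .
\]

\paragraph{Separation Ratio.}
Let $\bar x^{(1)},\bar x^{(2)}$ be the group means, and let $\hat x_k$ be $x_k$ minus the mean of its group. Following \cite{jinshu} and \cite[Appendix~B]{hamp}, define
\[
\Delta=\bar x^{(1)}-\bar x^{(2)},\qquad
\widehat M_2=\frac1{N_1}\sum_i\|\hat x_i\|^2+\frac1{N_2}\sum_j\|\hat x_j\|^2,\qquad
\lambda=\frac{\widehat M_2}{\|\Delta\|^2}.
\]
Any upper bound on $\lambda$ includes the assertion that $\Delta\ne0$.

\section{Particle Dynamics of Cross-Group Differences}\label{sec:diff}

\paragraph{Mean and Variance.}
Put $w_{ij}=x_i-x_j$. For arrays indexed by $\I_1\times\I_2$, a bar denotes the average over all pairs, $\langle u,u'\rangle=\overline{u\cdot u'}$, and $\|u\|^2=\langle u,u\rangle$. We identify a vector with the corresponding constant array. Then $\overline w=\Delta$, and $\hat w:=w-\Delta$ has entries $\hat x_i-\hat x_j$. Hence
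\begin{equation}\label{eq:var}
\|\hat w\|^2=\widehat M_2=\lambda\|\Delta\|^2,\qquad
\|w\|^2=(1+\lambda)\|\Delta\|^2,\qquad
\|\hat w_{ij}\|\le\sqrt{N\lambda}\,\|\Delta\| .
\end{equation}
The last bound is the Cauchy--Schwarz inequality for $\|\hat x_i\|+\|\hat x_j\|$.

\paragraph{A Linear Equation.}
Subtract equation $j$ of \eqref{eq:hamp} from equation $i$. In each channel this gives
\begin{equation}\label{eq:w}
\dot w=\A w+\delta(1-q)\,w,\qquad q_{ij}=x_i^2+x_ix_j+x_j^2,
\end{equation}
where $q$ multiplies entry by entry and
\begin{equation}\label{eq:A}
(\A w)_{ij}=\sum_{i'}a_{ii'}(w_{i'j}-w_{ij})+\sum_{j'}a_{jj'}(w_{ij'}-w_{ij})
+\sum_{j'}b_{ij'}w_{ij'}+\sum_{i'}b_{i'j}w_{i'j}.
\end{equation}
Along a fixed solution, \eqref{eq:w} is a linear system for $w$, so $w(0)\neq0$ implies that $w(t)$ is never the zero array. Its off-diagonal coefficients are nonnegative. Therefore, in any channel,
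\begin{equation}\label{eq:pos}
w(0)>0\quad\Longrightarrow\quad w(t)>0\ \text{ for all }t\ge0,
\end{equation}
where inequalities hold entry by entry. Indeed, on a bounded time interval and for large $c$, the array $e^{ct}w$ solves a linear system with nonnegative coefficients, and its Picard series gives $e^{ct}w(t)\ge w(0)$.

\section{Theory of Separation and Dirichlet Energy}\label{sec:theory}

We now state the results. Their proofs are in Appendix~\ref{app}.

\paragraph{Why Do the Groups Stay Separated?}
By \eqref{eq:var}, $\lambda$ is the squared tangent of the angle between $w$ and the constant arrays. Positivity keeps this angle away from a right angle, and attraction reduces it.

\begin{proposition}[$L_2$ separation]\label{prop:sep}
For \eqref{eq:hamp}, there are positive constants $\lambda_-,\lambda_+,\mu$ such that $\lambda(0)\le\lambda_+$ implies
\begin{equation}\label{eq:sep}
\lambda(t)\le\lambda_-+(\lambda(0)-\lambda_-)e^{-\mu t}\qquad(t\ge0),
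\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $d=1$. Here $\lambda_+=1/(2N)$, $\lambda_-=2N_1N_2$, and $\mu$ depends only on $N_1,N_2,r,\delta,R$.
\item[(ii)] $d$ is arbitrary and $\gamma>2K$. Here
\[
\lambda_+=\frac{\gamma^2}{2K^2}-1>1,\qquad \lambda_-=\frac1{\lambda_+},\qquad \mu=\frac{K^2\lambda_+}{\gamma}>\frac\gamma4 .
\]
\end{enumerate}
\end{proposition}

Case (i) is the scalar statement of \cite[Proposition~5.2]{hamp} under its printed hypotheses. It shows that $\lambda$ stays bounded. Case (ii) shows that $\lambda$ contracts, which is the aim of the proof in~\cite{hamp}. That proof takes $N_1=N_2$ and uses a Fiedler bound $C^A$, repulsion bounds $c_m$ and $D_2^-$, and a discriminant inequality. Their counterparts here are $F$, $\rho$, $s$ and $\gamma>2K$.

The size of the groups enters through $F$. Suppose all pairs within a group attract with weight at least $S>0$, so that we may take $F=S\min(N_1,N_2)$. If $\theta,r,\delta,R$ stay bounded, then (ii) applies to all sufficiently large groups, with $\lambda_-=O(N^{-2})$ and $\lambda_+\to\infty$.

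\paragraph{Why Does the Energy Stay Positive?}
Near the bottom of a well, the Allen--Cahn force contracts differences at rate $2\delta$. It is enough for the repulsion to exceed this rate. For constant weights, let $\nu$ denote the largest eigenvalue of $-L$.

\begin{proposition}[Energy bound for \textsf{HAMP-I}]\label{prop:energy}
Let $\mathcal G$ be connected and let $d$ be arbitrary. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The weights are constant, $\lambda(0)\le1/(2N)$, and $\nu>2\delta$.
\item[(ii)] The hypotheses of Proposition~\ref{prop:sep}(ii) hold, $\lambda(0)\le\lambda_+$, and $\rho-\theta s\sqrt{\lambda_-}>2\delta$.
\end{enumerate}
Then $\inf_{t\ge0}\E(x(t))>0$.
\end{proposition}

\begin{proposition}[Energy bound for \textsf{HAMP-II}]\label{prop:second}
Suppose that the hypotheses of Proposition~\ref{prop:energy} hold with the velocities in place of the features. Then there is $c>0$ such that $\E(x(t))\ge ct^2$ for all large $t$. In particular, $\inf_{t\ge0}\E(x(t))>0$ unless all features coincide at some finite time.
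\end{proposition}

Testing $-L$ on the vector equal to $1/N_1$ on $\I_1$ and $-1/N_2$ on $\I_2$ gives $\nu\ge(N_1^{-1}+N_2^{-1})\sum_{i,j}b_{ij}$. So $\nu>2\delta$ holds for all sufficiently large groups if the average repulsion per pair is bounded below. Remark~\ref{rem:var} gives two further sufficient conditions for variable weights.

\section{Ablation of the Hypotheses}\label{sec:ablation}

The following examples satisfy \eqref{eq:signs}, have constant weights, and exist for arbitrarily large groups. One hyperedge containing all the nodes can serve as $\mathcal G$.

\paragraph{Impact of the Repulsion Strength.}
Let $d=1$ and $\nu<2\delta$. The Jacobian of \eqref{eq:hamp} at the equilibrium $x=\one$ is $-L-2\delta I$, which is negative definite. All nearby solutions therefore converge to $\one$ exponentially. Start from $1+\varepsilon$ on $\I_1$ and $1$ on $\I_2$, with $\varepsilon>0$ small. Then $\lambda(0)=0$, yet $\E(x(t))$ decays exponentially. So the threshold in Proposition~\ref{prop:energy}(i) is sharp for every choice of constant weights. Since $\nu\le2r$, this failure occurs whenever $r<\delta$, however strong the attraction is. Thus \cite[Proposition~5.4]{hamp} is false as printed.

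For \textsf{HAMP-II}, take this solution as $v$ and set $x(0)=\int_0^\infty(\one-v)\,dt$. Then $x(t)-t\one$, and hence the energy, decays exponentially. The large initial gap assumed in \cite[Proposition~5.3]{hamp} does not prevent this. That statement allows zero repulsion. In that case the velocities starting from $\varepsilon>0$ on $\I_1$ and $B>1$ on $\I_2$ again tend to $1$ exponentially. With the same choice of $x(0)$, the initial gaps in both $x$ and $v$ tend to infinity as $\varepsilon\to0$ and $B\to\infty$.

\paragraph{Impact of the Initial Amplitude.}
Fix any weights, let $d=1$, and let $N_1$ be even. Start half of $\I_1$ at $\alpha B$, the other half at $-\alpha B$, and $\I_2$ at $B$, where $0<\alpha<1$. Then $\lambda(0)=\alpha^2$ and
\[
\dot\lambda(0)=2\delta\alpha^2(1-\alpha^2)B^2+C,
\]
where the contribution $C$ of the linear terms does not depend on $B$. For $\alpha^2\le\lambda_+$, estimate \eqref{eq:sep} forces $\dot\lambda(0)\le\mu(\lambda_--\alpha^2)$. This fails for large $B$, so the constants in \eqref{eq:sep} must depend on the amplitude.

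\paragraph{Impact of the Spectral Condition.}
Let $d=2$, let $N_1$ be even, and let all weights vanish. In the first channel, start the groups at $1$ and $1/2$. In the second, start the two halves of $\I_1$ at $\pm\varepsilon$ and $\I_2$ at $0$. Then $\lambda(0)=4\varepsilon^2$ is arbitrarily small, while $\Delta(t)\to0$ and $\widehat M_2(t)\to1$. Hence $\lambda(t)\to\infty$. So \eqref{eq:signs} alone does not give \eqref{eq:sep} in several channels, even for bounded data.

\section{Related Work}

\paragraph{Collective Dynamics.}
The closest earlier work is that of Jin and Shu~\cite{jinshu}, who treat $\delta=0$ with random weights. The ratio $\lambda$, the form of \eqref{eq:sep}, the reduction to a Riccati inequality and estimates of the type in Lemma~\ref{lem:A} come from their paper. They also observe that, in their linear model, separation by a hyperplane persists. Property \eqref{eq:pos} is the channel-wise analogue with an Allen--Cahn force. Fang, Ha and Jin~\cite{fhj} study bi-cluster flocking with Rayleigh friction, and \textsf{ACMP}~\cite{acmp} adapts their analysis to graph neural networks.

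\paragraph{Signed Networks and Over-smoothing.}
The change of signs on one group, which we use in the proof of Proposition~\ref{prop:energy}(i), is the gauge transformation of Altafini~\cite{altafini}. Repelling dynamics with clipped states are studied in~\cite{shi} and applied to over-smoothing in~\cite{signed}. Zhou et al.~\cite{zhou} obtain a positive energy level on hypergraphs for a different model, whose reaction term is designed to cancel the diffusive loss.

\paragraph{Classical Tools.}
Writing a linear equation for differences is a standard device in proofs by the maximum principle. Our angle estimate is an instance of the invariant cone method~\cite{mps}. What we add is the use of the array $w$, which serves both purposes at once, and the function $\Psi$ in Appendix~\ref{app}.

\section{Conclusion}

In the variables $w_{ij}$, the separation and energy estimates for \textsf{HAMP} follow from a single linear equation. The same equation identifies $2\delta$ as the rate that the repulsion has to exceed.

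\paragraph{Limitations.}
We do not decide the borderline case $\nu=2\delta$, and we do not treat the stochastic model. For \textsf{HAMP-II}, Ma et al.\ import their hypotheses from \cite[Theorem~5.1]{fhj}, which concerns a system whose friction couples the channels. Proposition~\ref{prop:second} replaces those hypotheses by explicit ones for the channel-wise model. We neither use nor reprove the flocking theorem of~\cite{fhj}.

\appendix
\section{Proofs of the Theoretical Results}\label{app}

In a given channel, write $m=\max_k|x_k|$ and $\|w\|_\infty=\max_{i,j}|w_{ij}|$. The function $m$ is locally Lipschitz. Differential inequalities that involve a maximum or a minimum hold almost everywhere.

\begin{lemma}[Amplitude]\label{lem:m}
In each channel, $\dot m\le\delta m(1-m^2)+r\|w\|_\infty$ and $m\le R$. In particular, $0\le q\le3R^2$.
\end{lemma}

\noindent\textit{Proof.}
Where $\dot m$ exists, we may assume, after a change of sign, that $m=x_k$ and $\dot m=\dot x_k$ for some $k$. The attractive terms in $\dot x_k$ are nonpositive, and the repulsive terms sum to at most $r\|w\|_\infty$. This is the first claim. Since $\|w\|_\infty\le2m$, it gives $\dot m\le m(\delta+2r-\delta m^2)$, which is nonpositive when $m\ge R$.
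\bs

\begin{lemma}[Interaction terms]\label{lem:A}
We have
\[
\langle\hat w,\A\hat w\rangle\le(\theta r-F)\|\hat w\|^2,\qquad
\langle\Delta,\A\Delta\rangle\ge\rho\|\Delta\|^2,\qquad
|\langle\hat w,\A\Delta\rangle|,\ |\langle\Delta,\A\hat w\rangle|\le\theta s\|\hat w\|\|\Delta\| .
\]
\end{lemma}

\noindent\textit{Proof.}
By the Cauchy--Schwarz inequality it suffices to treat one channel. Formula \eqref{eq:A} and the symmetry of the weights give
\begin{equation}\label{eq:avg}
(\A\one)_{ij}=r_i+r_j,\qquad
\overline{\A w}=\frac N{N_1N_2}\Big(\sum_ir_ix_i-\sum_jr_jx_j\Big).
\end{equation}
The array $\A\one$ has mean at least $\rho$ and variance at most $s^2$, which proves the second and third bounds. For the fourth, apply the second identity to $\hat x$. We may then subtract from each degree its group mean, and Cauchy--Schwarz gives $|\overline{\A\hat w}|\le\theta s\|\hat w\|$. Finally,
\[
\langle\hat w,\A\hat w\rangle=-\frac1{N_1}\sum_i\hat x_i(L\hat x)_i-\frac1{N_2}\sum_j\hat x_j(L\hat x)_j .
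\]
Attraction contributes at most $-F\|\hat w\|^2$, because $\hat x$ has mean zero on each group. Repulsion contributes at most
\[
r\|\hat w\|^2+\frac N{N_1N_2}\sum_{i,j}b_{ij}\frac{\hat x_i^2+\hat x_j^2}2\le\Big(1+\frac\theta2\Big)r\|\hat w\|^2\le\theta r\|\hat w\|^2 .
\]
\bs

\noindent\textit{Proof of Proposition~\ref{prop:sep}.}
As long as $\Delta\ne0$, put $\xi=\hat w-\lambda\Delta$. Differentiating $\lambda=\|\hat w\|^2/\|\Delta\|^2$ and using \eqref{eq:var}, we find
\[
\tfrac12\|\Delta\|^2\dot\lambda=\langle\xi,\dot w\rangle,\qquad
\langle\xi,w\rangle=0,\qquad
\|\xi\|\|w\|=\sqrt\lambda\,(1+\lambda)\|\Delta\|^2 .
\]
Insert \eqref{eq:w} for $\dot w$. By Lemma~\ref{lem:A},
\[
\langle\xi,\A w\rangle=\langle\hat w-\lambda\Delta,\A(\hat w+\Delta)\rangle
\le\big(-\gamma\lambda+\theta s\sqrt\lambda\,(1+\lambda)\big)\|\Delta\|^2 .
\]
Since $\xi\perp w$, we may replace the multiplier $1-q$ by $\frac32R^2-q$, which has absolute value at most $\frac32R^2$ by Lemma~\ref{lem:m}. So the Allen--Cahn term contributes at most $\frac32\delta R^2\|\xi\|\|w\|$. Altogether,
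\begin{equation}\label{eq:key}
\dot\lambda\le-2\gamma\lambda+2K\sqrt\lambda\,(1+\lambda).
\end{equation}
By Gr\"onwall's inequality, it remains to deduce $\dot\lambda\le-\mu(\lambda-\lambda_-)$ for all $t$.

(i) We may assume $\Delta(0)>0$. Since $N\lambda(0)<1$, the last bound in \eqref{eq:var} gives $w(0)>0$. By \eqref{eq:pos}, $w(t)>0$ for all $t$. For a positive array, $\overline{w^2}\le N_1N_2\,\overline w^{\,2}$, so $\lambda\le\Lambda:=N_1N_2$. Now \eqref{eq:key}, with $F=\rho=0$ and $s=r$, bounds $\dot\lambda$ by a positive constant $C$. Hence $\dot\lambda\le(C/\Lambda)(2\Lambda-\lambda)$, and we take $\mu=C/\Lambda$.

(ii) Use $2K\sqrt\lambda\,(1+\lambda)\le\gamma\lambda+K^2(1+\lambda)^2/\gamma$ in \eqref{eq:key}. Whenever $\lambda\le\lambda_+$, this gives
\[
\dot\lambda\le\frac{K^2}\gamma\big(1-2\lambda_+\lambda+\lambda^2\big)\le\frac{K^2}\gamma(1-\lambda_+\lambda)=-\mu(\lambda-\lambda_-).
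\]
The right side is negative at $\lambda=\lambda_+$, so $\lambda\le\lambda_+$ for as long as $\Delta\neq0$. At a first zero of $\Delta$, the bound $\|w\|^2\le(1+\lambda_+)\|\Delta\|^2$ would force $w=0$. This is impossible because \eqref{eq:w} is linear.
\bs

The next proof uses the Perron--Frobenius theorem~\cite{bp} in the following form. If a real symmetric matrix is irreducible and has nonnegative off-diagonal entries, then its largest eigenvalue has a strictly positive eigenvector.

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:energy}.}
Both $\widehat M_2$ and $\|\Delta\|^2$ are sums over channels, so some channel with $\Delta(0)\neq0$ has ratio at most $\lambda(0)$. We work in that channel and assume $\Delta(0)>0$. Constants implied by $O(\cdot)$ do not depend on $t$.

We first choose a constant probability array $\pi$ such that $G=\sum\pi_{ij}w_{ij}$ is positive for all $t$ and, for some $\rho_*>2\delta$ and all large $t$,
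\begin{equation}\label{eq:G}
\|w\|_\infty=O(G),\qquad \sum\pi_{ij}(\A w)_{ij}\ge\rho_*G .
\end{equation}

In case (ii), let $\pi$ be uniform, so that $G=\Delta$. Proposition~\ref{prop:sep}(ii), applied in this channel, gives $\Delta>0$, $\lambda\le\lambda_+$ and $\limsup\lambda\le\lambda_-$. Lemma~\ref{lem:A} gives $\overline{\A w}\ge(\rho-\theta s\sqrt\lambda)\Delta$. Together with \eqref{eq:var}, this proves \eqref{eq:G}.

In case (i), $w>0$ by \eqref{eq:var} and \eqref{eq:pos}. Take a connected component of the graph of nonzero weights on which $-L$ has the eigenvalue $\nu$. It evolves on its own, so we restrict $x$, $w$ and $m$ to it. Let $\Sigma$ be the diagonal matrix equal to $1$ on $\I_1$ and $-1$ on $\I_2$. The off-diagonal entries of $-\Sigma L\Sigma$ are $|a_{kl}|$, so this matrix has an eigenvector $\varphi>0$ for $\nu$. Since $\nu\ne0$ and $L\one=0$, we have $\Sigma\varphi\perp\one$. The component therefore meets both groups, and we can normalize $\sum_i\varphi_i=\sum_j\varphi_j=1$. Put $\pi_{ij}=\varphi_i\varphi_j$. Then $G=(\Sigma\varphi)^\top x$ and $\sum\pi_{ij}(\A w)_{ij}=-(\Sigma\varphi)^\top Lx=\nu G$. As $\pi$ and $w$ are positive, \eqref{eq:G} holds with $\rho_*=\nu$.

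Now let $t$ be large. Any two features differ by at most $2\|w\|_\infty=O(G)$, and $m\le R$, so $q_{ij}=3m^2+O(G)$. By \eqref{eq:w}, \eqref{eq:G} and Lemma~\ref{lem:m},
\[
\dot G/G\ge\rho_*+\delta-3\delta m^2-O(G),\qquad
\dot m\le\delta m(1-m^2)+O(G).
\]
The function $\Psi=\log G-\frac32m^2$ therefore satisfies
\[
\dot\Psi\ \ge\ \rho_*-2\delta+3\delta(1-m^2)^2-O(G)\ \ge\ \rho_*-2\delta-Ce^{\Psi},
\]
where we used $G\le e^{3R^2/2}e^\Psi$. So $\Psi$ increases whenever it lies below a fixed level, and is thus bounded below. Since $G\ge e^\Psi$, and $G$ is positive and continuous on bounded intervals, $\inf_{t\ge0}G>0$. Some $w_{ij}$ is at least $G$, so \eqref{eq:path} gives $\E(x)\ge G^2/N$.
\bs

\noindent\textit{Proof of Proposition~\ref{prop:second}.}
Apply the preceding proof to $v$. In one channel, and after a possible change of sign, it gives $\sum\pi_{ij}(v_i-v_j)\ge c_0>0$ for all $t$. Integrating, $\sum\pi_{ij}(x_i-x_j)\ge c_0t-C$. Now \eqref{eq:path} gives the first claim, and the continuity of $\E(x(t))$ gives the second.
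\bs

\begin{remark}\label{rem:var}
For variable weights, either of the following conditions can replace (i) and (ii) in Propositions~\ref{prop:energy} and~\ref{prop:second}.

(a) $\lambda(0)\le1/(2N)$, all repulsive degrees are at least $r_0$, and $\rho_*:=r_0N/\max(N_1,N_2)>2\delta$. In the chosen channel $w>0$, so at each time some number $c$ lies between the two groups. Replacing $x$ by $x-c$ in \eqref{eq:avg} gives $\overline{\A w}\ge\rho_*\Delta$. Hence \eqref{eq:G} holds for uniform $\pi$.

(b) In some channel, $x_i(0)>0>x_j(0)$ for all $i,j$. Let $p$ be the minimum of all the $x_i$ and $-x_j$. While $p>0$, every interaction pushes a minimizing node away from $0$, so $\dot p\ge\delta p(1-p^2)$. Hence $w\ge2\min(1,p(0))$ for all $t$. This case needs no lower bound on the repulsion, which may therefore decay with distance.
\end{remark}

\begin{remark}\label{rem:zero}
All three propositions also hold for $\delta=0$, with $K=\theta s$. Lemma~\ref{lem:m} and the constant $R$ are then not needed, and \eqref{eq:G} gives $\dot G\ge\rho_*G$ directly.
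\end{remark}

\end{document}
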